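# NO-GAP SECOND ORDER CONDITIONS FOR STRONG MINIMA WITH JUMPS IN A STATE-CONSTRAINED CONTROL PROBLEM FOR A WEAKLY SINGULAR INTEGRAL EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

A scalar weakly singular Volterra equation is controlled under the bottleneck constraint $0\le u\le c+\gamma y$. Rösch and Tröltzsch gave a sufficient condition for quadratic growth in an $L^\infty$-neighbourhood of the control. We give necessary and sufficient conditions for growth in a uniform neighbourhood of the *state*, for every exponent $\alpha\in(0,1)$ of the singularity and without sign conditions on the data. The bound $c+\gamma y$ is assumed positive along the reference state. The control may have finitely many jumps, provided that the data are smooth near them and the kernel is a smooth multiple of $(t-s)^{-\alpha}$. Growth is measured by a weighted distance modulo shifts of the jumps, which reduces to the squared $L^2$-distance if there are none. It forces a strict sign condition at each jump. For $L^\infty$-neighbourhoods, we weaken the conditions of Rösch and Tröltzsch to ones that are also necessary when the bound is positive.

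**Keywords:** Optimal control, weakly singular integral equation, bottleneck constraints, strong local minimum, discontinuous control, no-gap second order conditions

**AMS subject classification:** 49K21, 49K20, 49K30

# 1 Introduction

This paper is concerned with local minima of the problem

$$(P)\qquad \min\ F(y,u)=\int_0^T f(t,y(t),u(t))\,dt$$

subject to

$$y(t)=y_0(t)+\int_0^t k(t,s)\,b(s,y(s),u(s))\,ds,\tag{1.1}$$

$$0\le u(t)\le a(t,y(t)):=c(t)+\gamma(t)y(t).\tag{1.2}$$

Pairs $(y,u)\in C[0,T]\times L^\infty(0,T)$ satisfying (1.1) and (1.2) are called admissible. One admissible pair $(\bar y,\bar u)$ is fixed throughout. The kernel may blow up like $(t-s)^{-\alpha}$, as it does for boundary control of the heat equation and for Caputo equations of order $1-\alpha$.

Rösch and Tröltzsch [18, Theorem 1] proved the estimate

$$F(y,u)-F(\bar y,\bar u)\ge\delta\|u-\bar u\|_{L^2}^2\tag{1.3}$$

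for admissible pairs with $\|u-\bar u\|_{L^\infty}<\varepsilon$. They assume that $k,b_y,b_u,\gamma$ are nonnegative and that the Hessian of the Lagrangian is coercive on a subspace determined by strongly active constraints. Their neighbourhood contains no control in which a jump of $\bar u$ has been moved. In Section 5 we give an example where their theorem applies although every such shift lowers the cost.

Our main result, Theorem 1, compares $(\bar y,\bar u)$ with all admissible pairs whose state is uniformly close to $\bar y$. Under (A1)–(A4) below, it characterizes growth with respect to the functional (2.6), and it determines the exact order of the increase of $F$. Without jumps, the growth estimate is (1.3). With jumps, (1.3) is impossible in such a neighbourhood. Theorem 2 returns to $L^\infty$-neighbourhoods. It contains the theorem of [18] and, under (A3), has a converse.

For ordinary differential equations, strong minima are treated by Bonnans and Osmolovskii [4] and by Bonnans, Dupuis and Pfeiffer [3]. The closest model for our result is the theory of discontinuous controls due to Milyutin and Osmolovskii [15, 16]; see also Agrachev and Motta [1]. Bonnans, de la Vega and Dupuis [2] study integral equations with regular kernels. For singular kernels, Lin and Yong [14] prove the maximum principle, and Gasimov and Mahmudov [10] give second order necessary conditions. Kien, Fedorov and Phuong [12] obtain no-gap conditions for fractional equations of order above $1/2$ with control constraints. Khanh [11] is a recent paper on parabolic problems with mixed constraints. We know of no second order characterization of strong minima with jumps for singular kernels.

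The difficulty lies at the jumps. For a differential equation, a needle variation of length $m$ next to a jump changes the cost by terms of order $m^2$. Here its first and second order terms both have the larger size $m^{2-\alpha}$, and they cancel to leading order when the needle merely shifts the jump. In general the second derivative of the cost does not extend to measures, as the bang-bang theory of Christof and Wachsmuth [9] requires. Nor need it be positive on an extended critical cone, as in [6, 8].

We show that the two leading terms add up to a double integral which penalizes taking the two limit values of the control in the wrong order. This identity is related to the calibrations for nonlocal perimeters of Cabré [5] and Pagliari [17]. We combine it with a stability estimate modulo translations. The reparametrization of time is classical, the splitting of perturbations follows [4, 15], and the weak compactness argument is in the manner of Casas and Tröltzsch [7].

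One limitation should be stated. The growth considered here forces the strict inequality (3.9) at each jump. If the product in (3.9) vanishes, Theorem 1 shows that this growth fails, and it leaves open whether a slower growth holds. This happens, for example, at switching points of control-affine problems with $b_{uy}=f_{uy}=0$.

We use the following assumptions.

**(A1)** The functions $b,f$ are measurable in $t$ and of class $C^2$ in $(y,u)$. For $(y,u)$ in bounded sets, they and their first two derivatives are bounded and uniformly continuous in $(y,u)$, uniformly in $t$.

**(A2)** The functions $y_0,c,\gamma$ are continuous. The kernel is continuous on $D=\{0\le s<t\le T\}$, and $|k(t,s)|\le c_k(t-s)^{-\alpha}$ with $\alpha\in(0,1)$.

**(A3)** $\bar a(t):=a(t,\bar y(t))>0$ on $[0,T]$.

**(A4)** A set $\Theta=\{\tau_1,\dots,\tau_N\}$, $N\ge0$, is given, together with disjoint compact intervals $I_i\subset(0,T)$ containing $\tau_i$ in their interiors. The control $\bar u$ is continuous on $I_i\setminus\{\tau_i\}$ and has different one-sided limits at $\tau_i$. For $t\in I_i$, the data $b,f,c,\gamma,y_0$ are $C^2$ in all their arguments. If $N\ge1$, then $k(t,s)=\kappa(t,s)(t-s)^{-\alpha}$ with $\kappa\in C^2(\bar D)$.

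For $N=0$, assumption (A4) is void. Outside the intervals $I_i$, the control is only required to be measurable.

# 2 Preliminary results

We write $\|\cdot\|_r$ for the norm of $L^r=L^r(0,T)$ and $C$ for generic positive constants. Let $K$ and $A$ be the Volterra operators with kernels $k(t,s)$ and $(t-s)^{-\alpha}$. Put

$$q=\frac2{2-\alpha}\in(1,2),\qquad q'=\frac2\alpha .$$

The Hardy–Littlewood–Sobolev inequality [13, Theorem 4.3] states that

$$\iint|t-s|^{-\alpha}|w_1(t)||w_2(s)|\,ds\,dt\le C\|w_1\|_q\|w_2\|_q.\tag{2.1}$$

**Lemma 1** *(i) $K$ and $K^*$ map $L^\infty$ into $C[0,T]$. The operator $K$ is bounded from $L^q$ to $L^{q'}$, and compact from $L^q$ to $L^2$ and from $L^2$ to $L^{q'}$.*

*(ii) For $m\in L^\infty$ and $w\in L^r$, $1\le r\le\infty$, the equation $z=K(mz)+w$ has a unique solution in $L^r$. It satisfies $|z|\le|w|+CA|w|$, where $C$ depends only on $c_k,\alpha,T,\|m\|_\infty$. The same holds with $K^*,A^*$ in place of $K,A$.*

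**Proof:** Continuity follows from the uniform integrability of the kernel, and boundedness from (2.1). Removing the strip $t-s<\varepsilon$ leaves a bounded kernel, which defines compact operators. By Young's inequality, the removed part has norm at most $c_k\|t^{-\alpha}\|_{L^r(0,\varepsilon)}$ in both cases, with $r=2/(1+\alpha)<1/\alpha$. This tends to zero with $\varepsilon$.

For (ii), sum the Neumann series. Its $n$-th kernel is bounded by $C^n(t-s)^{n(1-\alpha)-1}/\Gamma(n(1-\alpha))$. □

Only states near $\bar y$ will matter. We therefore multiply $b$ and $f$ by a smooth cut-off function of $y$ which equals one for $|y|\le\|\bar y\|_\infty+1$. A solution of (1.1) agrees with the solution of the modified equation until it leaves this range.

From now on we assume (A1)–(A4), except where Theorem 2 says otherwise. The usual substitution $u=v\,a(t,y)$ turns (1.2) into a box constraint. Set

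$$B(t,y,v)=b(t,y,va(t,y)),\qquad \Phi(t,y,v)=f(t,y,va(t,y)),$$

$$V=\{v\in L^\infty:0\le v\le1\},\qquad \bar v=\bar u/\bar a .$$

For $v\in V$, the equation $y=y_0+KB(\cdot,y,v)$ has a unique continuous solution $y_v$, by the contraction argument of [18, Lemma 1]. Let $J(v)=\int_0^T\Phi(t,y_v,v)\,dt$.

Admissible pairs with $y$ near $\bar y$ correspond one-to-one to controls $v\in V$ with $y_v$ near $\bar y$, and $F(y,u)=J(v)$. For such pairs,

$$C^{-1}\|v-\bar v\|_r\le\|u-\bar u\|_r\le C\|v-\bar v\|_r,\qquad 1\le r\le\infty.\tag{2.2}$$

Indeed, $u-\bar u=a(t,y)(v-\bar v)+\gamma\bar v(y-\bar y)$, and by Lemma 1 either of the two distances controls $\|y-\bar y\|_r$.

To move the jumps, fix smooth functions $\theta_i$ with support in the interior of $I_i$ and $\theta_i=1$ near $\tau_i$. For $\xi\in\mathbb R^N$ let

$$\psi_\xi(t)=t+\sum_i\xi_i\theta_i(t).$$

We always take $|\xi|\le\xi_0$, with $\xi_0>0$ so small that $\psi_\xi'\ge1/2$. Define

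$$\mathcal J(\xi,v)=J(v\circ\psi_\xi^{-1}).$$

A change of variables gives $\mathcal J(\xi,v)=\int_0^T\Phi^\xi(t,y,v)\,dt$, where

$$y=y_0^\xi+K^\xi B^\xi(\cdot,y,v).\tag{2.3}$$

Here $y_0^\xi=y_0\circ\psi_\xi$, $B^\xi=B(\psi_\xi(t),y,v)$ and $\Phi^\xi=\psi_\xi'(t)\Phi(\psi_\xi(t),y,v)$. For $N\ge1$, the kernel of $K^\xi$ is $(t-s)^{-\alpha}$ times

$$\kappa(\psi_\xi(t),\psi_\xi(s))\,\psi_\xi'(s)\Big(\int_0^1\psi_\xi'(s+\sigma(t-s))\,d\sigma\Big)^{-\alpha}.$$

This factor is a $C^2$-function of $\xi$ with values in $C(\bar D)$. By (A4), the transformed data are $C^2$ in $(\xi,y,v)$, uniformly in $t$.

**Lemma 2** *For $v\in V$, the solution of (2.3) satisfies*

$$\|y-\bar y\|_{q'}\le C(|\xi|+\|v-\bar v\|_q),\qquad \|y-\bar y\|_\infty\le C(|\xi|+\|v-\bar v\|_1^{1-\alpha}).\tag{2.4}$$

**Proof:** We have $y-\bar y=K^\xi(m(y-\bar y))+w$, with a bounded difference quotient $m$ and $|w|\le C(|\xi|+A|v-\bar v|)$. By Lemma 1(ii), $|y-\bar y|$ obeys a bound of the same form. Now use (2.1) and the inequality $A|v-\bar v|\le\|v-\bar v\|_1^{1-\alpha}/(1-\alpha)$, which holds because $|v-\bar v|\le1$. □

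Next we introduce the measure of growth. Let $d(t)=\min\{1,\operatorname{dist}(t,\Theta)\}^{1-\alpha}$, with $d\equiv1$ if $N=0$. Put

$$g(t,w)=\min\{w^2,\ d(t)|w|\},\qquad G(w)=\int_0^Tg(t,w(t))\,dt,\tag{2.5}$$

$$\mathcal D(v)=\inf_{|\xi|\le\xi_0}\big\{|\xi|^2+G(v\circ\psi_\xi-\bar v)\big\}.\tag{2.6}$$

For $N=0$ this is $\|v-\bar v\|_2^2$.

**Lemma 3** *If $|w|\le\eta$, then*

$$\|w\|_q^2\le C\eta\int_0^Td\,|w|\,dt,\tag{2.7}$$

*with $C$ independent of $\eta$. If $|w|\le1$, then $\|w\|_q^2\le CG(w)$. For $v\in V$,*

$$\sup_t\Big|\int_0^t(v-\bar v)\,ds\Big|^2\le C\,\mathcal D(v).\tag{2.8}$$

**Proof:** For $0<L\le1$ we have $\|w\|_1\le2NL\eta+L^{\alpha-1}\int d|w|$. The choice $L=\|w\|_1/(\eta(4N+T))$ gives $\|w\|_1^{2-\alpha}\le C\eta^{1-\alpha}\int d|w|$. Since $\|w\|_q^2\le\eta^\alpha\|w\|_1^{2-\alpha}$, (2.7) follows.

For the second claim, apply (2.7) where $|w|>d$ and Hölder's inequality elsewhere. Finally, a change of variables shows $|\int_0^t(v-v\circ\psi_\xi)|\le C|\xi|$. Together with the second claim this gives (2.8). □

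In particular, $\mathcal D(v)>0$ for $v\ne\bar v$.

# 3 Optimality system and auxiliary estimates

Functions written without arguments are evaluated at the reference point. Let $\bar p\in C[0,T]$ solve $\bar p=K^*(\Phi_y+\bar pB_y)$, and put

$$H(t,y,v)=\Phi(t,y,v)+\bar p(t)B(t,y,v),\qquad \lambda(t)=H_y(t,\bar y(t),\bar v(t)),$$

$$\Delta(t,v)=H(t,\bar y(t),v)-H(t,\bar y(t),\bar v(t)),\qquad E(v)=\int_0^T\Delta(t,v(t))\,dt.$$

Thus $\bar p=K^*\lambda$, and Pontryagin's principle reads $\Delta\ge0$. We shall use the following strengthened form, with some $\delta_0>0$:

$$(H)\qquad \Delta(t,v)\ge\delta_0\,g(t,v-\bar v(t))\quad\text{for a.a. }t\text{ and all }v\in[0,1].$$

The Lagrange integrand of the transformed problem is

$$\Lambda(t,\xi,y,v)=\Phi^\xi(t,y,v)+\big((K^\xi)^*\lambda\big)(t)\,B^\xi(t,y,v)+\lambda(t)\big(y_0^\xi(t)-y\big).$$

If $y$ solves (2.3), then $\mathcal J(\xi,v)=\int_0^T\Lambda(t,\xi,y,v)\,dt$. At the reference point, $\Lambda_y=0$. Define

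$$\ell=\int_0^T\Lambda_\xi\,dt,\qquad \Omega(\xi,h)=\int_0^T\Lambda''[\xi,z,h]^2\,dt\qquad(\xi\in\mathbb R^N,\ h\in L^2).$$

Here $\Lambda''$ is the Hessian in $(\xi,y,v)$, and $z$ solves

$$z=K(B_yz+B_vh)+e\cdot\xi,\qquad e=\partial_\xi\big(y_0^\xi+K^\xi B^\xi(\cdot,\bar y,\bar v)\big)\big|_{\xi=0}\in (L^\infty)^N.\tag{3.1}$$

The form $\Omega$ is continuous on $\mathbb R^N\times L^2$. The critical cone is

$$\mathcal C=\{h\in L^2:\ h\ge0\text{ where }\bar v=0,\ \ h\le0\text{ where }\bar v=1,\ \ H_vh=0\}.$$

For $w$ with $\bar v+w\in V$, we also need the interaction term

$$\mathcal I(w)=\int_0^T\varphi\,K\beta\,dt,\qquad \varphi=H_y(t,\bar y,\bar v+w)-H_y,\quad \beta=B(t,\bar y,\bar v+w)-B.\tag{3.2}$$

**Lemma 4** *(i) For $v\in V$,*

$$|\mathcal J(\xi,v)-J(\bar v)-\ell\cdot\xi-E(v)|\le C(|\xi|^2+\|v-\bar v\|_q^2),\tag{3.3}$$

$$|J(v)-J(\bar v)-E(v)|\le C\|y_v-\bar y\|_\infty.\tag{3.4}$$

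*(ii) Let $0<\rho_n\to0$ and $v_n=\bar v+h_n+w_n\in V$ with $h_nw_n=0$. Suppose that $\xi_n/\rho_n\to\xi$ and $h_n/\rho_n\rightharpoonup h$ in $L^2$. Suppose also that $w_n/\rho_n$ is bounded in $L^q$ and tends to zero in measure. Then*

$$\mathcal J(\xi_n,v_n)-J(\bar v)=\ell\cdot\xi_n+E(v_n)+\mathcal I(w_n)+\frac{\rho_n^2}2\Big(\Omega(\xi,h)-\int_0^TH_{vv}h^2dt\Big)+o(\rho_n^2).\tag{3.5}$$

**Proof:** Write $X=(\xi,y)$, $\bar X=(0,\bar y)$ and $\delta X=X-\bar X$. Taylor's formula in $X$ at fixed $v$ gives

$$\mathcal J(\xi,v)-J(\bar v)=\ell\cdot\xi+E(v)+\int\big(\Lambda_X(t,\bar X,v)-\Lambda_X\big)\delta X+\frac12\int\tilde\Lambda_{XX}[\delta X]^2,\tag{3.6}$$

where $\tilde\Lambda_{XX}$ is a mean of $\Lambda_{XX}(t,\cdot,v)$ over the segment from $\bar X$ to $X$. Hölder's inequality and (2.4) give (3.3). The case $\xi=0$ gives (3.4).

In (ii), let $y_n$ solve (2.3) for $(\xi_n,v_n)$, and put $\delta y_n=y_n-\bar y$. By (2.4), $\|\delta X_n\|_{q'}=O(\rho_n)$ and $\|\delta X_n\|_\infty\to0$. The difference $\tilde\Lambda_{XX}-\Lambda_{XX}$ is bounded and tends to zero in measure. As $q'>2$, replacing $\tilde\Lambda_{XX}$ by $\Lambda_{XX}$ causes an error $o(\rho_n^2)$.

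Let $\varphi_n,\beta_n$ be the increments (3.2) for $w_n$, and $\varphi_n',\beta_n'$ those for $h_n$. Since $|\beta_n|\le C|w_n|$, we have $\beta_n/\rho_n\rightharpoonup0$ in $L^q$. Hence $K\beta_n/\rho_n\to0$ in $L^2$. The sequence $\beta_n'/\rho_n$ is bounded in $L^2$, and its difference from $B_vh_n/\rho_n$ tends to zero in $L^1$. Hence $\beta_n'/\rho_n\rightharpoonup B_vh$ in $L^2$. The same two arguments show that

$$\rho_n^{-1}\big(\Lambda_X(t,\bar X,v_n)-\Lambda_X\big)\rightharpoonup\Lambda_{Xv}h\quad\text{in }L^q.\tag{3.7}$$

The state equation reads $\delta y_n=K(B_y\delta y_n+\beta_n+\beta_n')+e\cdot\xi_n+r_n$, where

$$r_n=O(|\xi_n|^2)+(K^{\xi_n}-K)\big(B^{\xi_n}(\cdot,y_n,v_n)-B^{\xi_n}(\cdot,\bar y,\bar v)\big)+Ks_n$$

and $|s_n|\le C|\delta X_n|(|\delta y_n|+|v_n-\bar v|)$. By (2.1), $\|r_n\|_{q'}=o(\rho_n)$. The function $\zeta_n=\delta y_n-K\beta_n$ solves

$$\zeta_n=K(B_y\zeta_n)+K(B_yK\beta_n+\beta_n')+e\cdot\xi_n+r_n.$$

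Lemma 1 now gives $\zeta_n/\rho_n\to z$ in $L^{q'}$, with $z$ from (3.1). Consequently $\delta y_n/\rho_n\to z$ in $L^2$, which identifies the limit of the last integral in (3.6).

In the first integral of (3.6), insert $\delta X_n=(\xi_n,\zeta_n)+(0,K\beta_n)$. By (3.7), the first part contributes $\rho_n^2\int h\,\Lambda_{Xv}\cdot(\xi,z)+o(\rho_n^2)$. The second part contributes $\int(\varphi_n+\varphi_n')K\beta_n=\mathcal I(w_n)+o(\rho_n^2)$, because $\|\varphi_n'\|_2=O(\rho_n)$. Adding these terms gives (3.5). □

We now examine a jump $\tau\in\Theta$. Let $v^\pm$ be the one-sided limits of $\bar v$. Whenever a time $t$ is involved, the upper sign refers to $t>\tau$ and the lower sign to $t<\tau$.

Let $H_0(v),P_0(v),B_0(v)$ be the values of $H,H_y,B$ at $(\tau,\bar y(\tau),v)$, and let $M$ be the set of minimizers of $H_0$ on $[0,1]$. Put

$$\kappa_0=\kappa(\tau,\tau),\qquad [P]=P_0(v^+)-P_0(v^-),\qquad [B]=B_0(v^+)-B_0(v^-),$$

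$$S^+(v)=\frac{\kappa_0[B]}{1-\alpha}\big(P_0(v)-P_0(v^+)\big),\qquad S^-(v)=-\frac{\kappa_0[P]}{1-\alpha}\big(B_0(v)-B_0(v^-)\big).$$

**Lemma 5** *Suppose that $\Delta\ge0$. Then $v^\pm\in M$ and, as $t\to\tau$, uniformly in $v\in[0,1]$,*

$$\Delta(t,v)=H_0(v)-\min H_0+d(t)S^\pm(v)+o(d(t)).\tag{3.8}$$

*In particular $\kappa_0[B][P]\le0$. If (H) holds, then $S^\pm(m)\ge\delta_0|m-v^\pm|$ for all $m\in M$, and*

$$\kappa_0[B][P]<0.\tag{3.9}$$

**Proof:** Write $B(s,\bar y(s),\bar v(s))=B_0(v^-)+[B]1_{s>\tau}+\omega(s)$. Here $\omega$ is bounded and tends to zero at $\tau$. The functions $y_0$ and $K1$ are Lipschitz near $\tau$.

Extend $k$ by zero for $s\ge t$. Then $\int_0^T|k(t,s)-k(\tau,s)|\,ds\le Cd(t)$. For each fixed $\sigma>0$, the part of this integral over $|s-\tau|>\sigma$ is $O(|t-\tau|)$. It follows that $K\omega(t)-K\omega(\tau)=o(d(t))$. The same argument applies to $\bar p=K^*\lambda$, with time reversed. We obtain

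$$\bar y(t)-\bar y(\tau)=\frac{\kappa_0[B]}{1-\alpha}(t-\tau)_+^{1-\alpha}+o(d),\qquad \bar p(t)-\bar p(\tau)=-\frac{\kappa_0[P]}{1-\alpha}(\tau-t)_+^{1-\alpha}+o(d).$$

By Taylor's formula,

$$H(t,\bar y(t),v)=H_0(v)+d(t)S^\pm(v)+R(t)+o(d(t)),$$

uniformly in $v$, with $R$ independent of $v$.

By continuity, $\bar v(t)$ minimizes the left side for every $t\ne\tau$ near $\tau$. Hence $v^\pm\in M$. The minimum equals $\min H_0+R(t)+o(d(t))$: insert $v^\pm$ for the upper bound, and use $S^\pm(\bar v(t))\to0$ for the lower bound. This proves (3.8).

For $v=m\in M$, divide (3.8) by $d(t)$ and let $t\to\tau$. This gives $S^\pm(m)\ge0$, and $S^\pm(m)\ge\delta_0|m-v^\pm|$ under (H). Finally, note that $S^+(v^-)=-\kappa_0[B][P]/(1-\alpha)$. □

The next lemma is the stability estimate mentioned in the introduction.

**Lemma 6** *Let $\chi_-,\chi_+\ge0$ be measurable on $\mathbb R$ with $\chi_-+\chi_+\ge j>0$. Suppose that $\int_{-\infty}^0\chi_-=\int_0^\infty\chi_+=:\mu<\infty$. Then*

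$$\int_{-\infty}^0|s|^{1-\alpha}\chi_-\,ds+\int_0^\infty t^{1-\alpha}\chi_+\,dt\le\frac{36}j\iint_{s<t}(t-s)^{-\alpha}\chi_-(s)\chi_+(t)\,ds\,dt.$$

**Proof:** We may assume $\mu>0$. Denote the double integral by $Z$, and put $L=2\mu/j$. For $t\ge L$ we have $\int_0^t\chi_-\ge jt-\mu\ge jt/2$. Using this and the symmetric estimate, we find

$$Z\ge\frac j2\int_L^\infty t^{1-\alpha}\chi_+\,dt,\qquad Z\ge\frac j2\int_{-\infty}^{-L}|s|^{1-\alpha}\chi_-\,ds.$$

If $\int_L^\infty\chi_+\ge\mu/2$ or $\int_{-\infty}^{-L}\chi_-\ge\mu/2$, then $Z\ge j\mu L^{1-\alpha}/4$. Otherwise, integration over $-L<s<0<t<L$ gives $Z\ge(2L)^{-\alpha}\mu^2/4\ge j\mu L^{1-\alpha}/16$.

In either case, the part of the left side over $[-L,L]$ is at most $2\mu L^{1-\alpha}\le32Z/j$. The remaining part is at most $4Z/j$. □

# 4 Second order necessary and sufficient optimality conditions

We begin with the main result. Put

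$$\mathcal E(v)=\inf_{|\xi|\le\xi_0}\{|\xi|^2+E(v\circ\psi_\xi)\}.$$

**Theorem 1** *Under (A1)–(A4), the following statements are equivalent.*

*(a) There are $\delta,\varepsilon>0$ such that all admissible pairs with $\|y-\bar y\|_\infty<\varepsilon$ satisfy*

$$F(y,u)-F(\bar y,\bar u)\ge\delta\,\mathcal D(v),\qquad v=u/a(\cdot,y).\tag{4.1}$$

*(b) There are $\delta,\varepsilon>0$ such that $J(v)-J(\bar v)\ge\delta\,\mathcal D(v)$ for all $v\in V$ with $\|v-\bar v\|_1<\varepsilon$.*

*(c) Condition (H) holds, $\ell=0$, and*

$$(SSC)\qquad\Omega(\xi,h)>0\quad\text{for all }(\xi,h)\in(\mathbb R^N\times\mathcal C)\setminus\{0\}.$$

*In this case $(\bar y,\bar u)$ is a strict strong local minimum. Moreover, for admissible pairs with $y$ uniformly close to $\bar y$,*

$$C^{-1}\mathcal E(v)\le F(y,u)-F(\bar y,\bar u)\le C\,\mathcal E(v).\tag{4.2}$$

For $N=0$, (2.2) shows that (4.1) is the estimate (1.3), now in a neighbourhood of the state. For $N\ge1$, (1.3) cannot hold there. Indeed, $\ell=0$ at a strong minimum, so the control $\bar v\circ\psi_\xi^{-1}$ raises the cost by $O(|\xi|^2)$. Its squared $L^2$-distance from $\bar v$ is at least $C^{-1}|\xi|$.

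The proof rests on the following lemma. After a suitable shift of the jumps, the interaction term can cancel at most a fixed fraction of $E$.

**Lemma 7** *Assume (H). There is $c_*\in(0,1]$ with the following property. If $v_n\in V$ and $v_n\to\bar v$ in $L^1$, then there are $\xi_n\to0$ and decompositions $\tilde v_n:=v_n\circ\psi_{\xi_n}=\bar v+h_n+w_n$, with $h_nw_n=0$, such that for large $n$*

$$\|h_n\|_2^2+\int_0^Td\,|w_n|\,dt\le CE(\tilde v_n),\tag{4.3}$$

$$E(\bar v+w_n)+\mathcal I(w_n)\ge c_*E(\bar v+w_n).\tag{4.4}$$

**Proof:** For $N=0$ take $w_n=0$. Let $N\ge1$. We work with a small parameter $\eta>0$, which is fixed at the end. In this proof, constants are independent of $\eta$ unless they carry it as an index. We omit the index of the jump.

Choose $r>0$ with $r^\alpha\le\eta$ so small that, at every jump and for $t,s\in(\tau-2r,\tau+2r)\setminus\{\tau\}$, the following hold:

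- $\theta_i(t)=1$, $d(t)=|t-\tau|^{1-\alpha}\le\eta^2$, and $|\bar v(t)-v^\pm|\le\eta^2/2$.
- The remainder in (3.8) is at most $\eta^2d(t)$ in modulus.
- The functions $\kappa(t,s)$ (for $s<t$), $H_y(t,\bar y(t),\cdot)$ and $B(t,\bar y(t),\cdot)$ differ from $\kappa_0$, $P_0$ and $B_0$ by at most $\eta^2$.
- $\Delta(t,v)\ge c_\eta>0$ whenever $\operatorname{dist}(v,M)>\eta^2$.

The last property is a consequence of (3.8). Put $I=(\tau-r,\tau+r)$.

**(i) Choice of the shift.** Define Borel maps $m^\pm:[0,1]\to M$ as follows. If $\operatorname{dist}(v,M)\le\eta^2$ and $|v-v^\pm|>\eta$, let $m^\pm(v)$ be the smallest point of $M$ nearest to $v$. Otherwise let $m^\pm(v)=v^\pm$. For $|x|<r$ consider

$$\Psi_n(x)=\int_{\tau-r}^\tau|m^-(v_n(t+x))-v^-|\,dt-\int_\tau^{\tau+r}|m^+(v_n(t+x))-v^+|\,dt.$$

This function is continuous in $x$. Fix $x\in(0,r)$. Since $v_n\to\bar v$ in measure, the second integral tends to zero. On $(\tau-x,\tau)$, outside sets whose measure tends to zero, we have $|v_n(t+x)-v^+|\le\eta^2$. There the first integrand is at least $|v^+-v^-|/2$. Thus $\Psi_n(x)>0$ for large $n$, and likewise $\Psi_n(-x)<0$.

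Hence $\Psi_n$ has zeros that tend to $0$. We take them as the components of $\xi_n$.

**(ii) The decomposition.** We drop the index $n$. On $I$ we have $\tilde v(t)=v(t+\xi_i)$. Put $m(t)=m^\pm(\tilde v(t))$ on $I$ and $m(t)=v^\pm$ on $\mathbb R\setminus I$. By (i),

$$\int_{-\infty}^\tau|m-v^-|\,dt=\int_\tau^\infty|m-v^+|\,dt.\tag{4.5}$$

Let $W$ be the union over all jumps of the sets $\{t\in I:m(t)\ne v^\pm\}$. Let $W'$ be the union of the sets $\{t\in I:|\tilde v-v^\pm|\le\eta,\ |\tilde v-\bar v|>d\}$. Let $w$ and $h$ be the parts of $\tilde v-\bar v$ on $W\cup W'$ and on its complement. Write $E_w=E(\bar v+w)$.

On $W$ we have $|w|\ge\eta/2\ge d$. Therefore $g(t,w)=d|w|$ on $W\cup W'$, and (H) gives $\int d|w|\le E_w/\delta_0$.

At every other point, one of three cases occurs:

- $t$ lies in none of the intervals $I$, so that $g(t,h)\ge r^{1-\alpha}h^2$;
- $|h|\le d$, so that $g(t,h)=h^2$;
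- $\operatorname{dist}(\tilde v,M)>\eta^2$, so that $\Delta(t,\tilde v)\ge c_\eta$.

In each case $h^2\le C_\eta\Delta(t,\tilde v)$. This proves (4.3).

**(iii) Freezing the coefficients.** On each interval $I$ set

$$\hat w=m-v^\pm,\quad\hat\varphi=P_0(m)-P_0(v^\pm),\quad\hat\beta=B_0(m)-B_0(v^\pm),\quad\hat\Delta=d\,S^\pm(m).$$

Extend these functions by zero. They vanish outside $W$. On $W$ we have $|\tilde v-m|\le\eta^2$ and $|w|\ge\eta/2$. With $\varphi,\beta$ from (3.2), it follows that on $W$

$$|w-\hat w|+|\varphi-\hat\varphi|+|\beta-\hat\beta|\le C\eta|w|,$$

$$\Delta(t,\tilde v)\ge\hat\Delta-C\eta\,d|w|,\qquad \hat\Delta\le Cd|w|.\tag{4.6}$$

Here we used (3.8) and $H_0\ge\min H_0$.

On $W'$ we have $|w|\le2\eta$. So (2.7) gives $\|w\|_q^2\le CE_w$ and $\|w1_{W'}\|_q^2\le C\eta E_w$. Since $|\varphi|+|\beta|\le C|w|$ everywhere,

$$\|\varphi-\hat\varphi\|_q+\|\beta-\hat\beta\|_q\le C(\eta E_w)^{1/2}.$$

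Between different intervals $I$ the kernel is bounded, and the corresponding terms of $\mathcal I(w)$ are at most $C\|w\|_1^2\le Cr^\alpha\|w\|_q^2$ in modulus. By (2.1) we conclude that

$$\mathcal I(w)\ge\sum_{\tau\in\Theta}\kappa_0\iint_{s<t,\ s,t\in I}(t-s)^{-\alpha}\hat\varphi(t)\hat\beta(s)\,ds\,dt-C\eta^{1/2}E_w.\tag{4.7}$$

**(iv) The frozen problem.** At a given jump,

$$P_0(m(t))-P_0(v^+)=\hat\varphi(t)-[P]1_{t<\tau},\qquad B_0(m(s))-B_0(v^-)=\hat\beta(s)+[B]1_{s>\tau}.$$

Multiply these two expressions and integrate against $\kappa_0(t-s)^{-\alpha}$ over $s<t$. The product of the two indicator functions vanishes there. The mixed terms give $\int_I\hat\Delta$, because

$$\int_\tau^t(t-s)^{-\alpha}ds=\frac{d(t)}{1-\alpha},\qquad \int_s^\tau(t-s)^{-\alpha}dt=\frac{d(s)}{1-\alpha}.$$

By the definition of $S^\pm$ we obtain

$$\int_I\hat\Delta+\kappa_0\iint_{s<t,\ s,t\in I}\frac{\hat\varphi(t)\hat\beta(s)}{(t-s)^\alpha}=\frac{(1-\alpha)^2}{-\kappa_0[B][P]}\iint_{s<t}\frac{S^-(m(s))\,S^+(m(t))}{(t-s)^\alpha}.\tag{4.8}$$

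The function $m$ takes values in $M$. By Lemma 5, the right side is at least a positive constant times

$$\iint_{s<t}(t-s)^{-\alpha}|m(s)-v^-|\,|m(t)-v^+|\,ds\,dt.$$

In view of (4.5), Lemma 6 applies with $\chi_\pm=|m-v^\pm|$ and $j=|v^+-v^-|$. For small $\eta$ we have $|\hat w|\ge|w|/2$ on $W$. Hence the sum of (4.8) over all jumps is at least $c_1\int_Wd|w|$, with $c_1>0$ independent of $\eta$. Together with (4.7), this gives

$$E_w+\mathcal I(w)\ge\int_{W'}\Delta+\int_W\big(\Delta-\hat\Delta+c_1d|w|\big)-C\eta^{1/2}E_w,$$

where $\Delta=\Delta(t,\tilde v)$.

By (4.6), we can fix $c_2\in(0,1)$, independent of $\eta$, such that $c_2\hat\Delta\le c_1d|w|/2$ on $W$. For small $\eta$, (4.6) then yields

$$\Delta-\hat\Delta+c_1d|w|-c_2\Delta=(1-c_2)(\Delta-\hat\Delta)-c_2\hat\Delta+c_1d|w|\ge0\quad\text{on }W.$$

Thus $E_w+\mathcal I(w)\ge(c_2-C\eta^{1/2})E_w$. Fixing $\eta$ small enough gives (4.4) with $c_*=c_2/2$. □

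**Proof of Theorem 1:** The implication (a)⇒(b) follows from (2.4).

**(c)⇒(4.2) and (a).** By (H), $\mathcal E\ge\min\{1,\delta_0\}\mathcal D$, so (4.2) implies (a). For the upper bound in (4.2), use $J(v)=\mathcal J(\xi,v\circ\psi_\xi)$ together with (3.3), Lemma 3 and (H).

Suppose that the lower bound fails. Then there are $v_n\in V$ with

$$\|y_{v_n}-\bar y\|_\infty\to0,\qquad J(v_n)-J(\bar v)<\mathcal E(v_n)/n.$$

Since $\mathcal E$ is bounded, (3.4) gives $E(v_n)\to0$. By (H) and Lemma 3, $v_n\to\bar v$ in $L^1$.

Apply Lemma 7 and put $\rho_n^2=|\xi_n|^2+E(\tilde v_n)$. We have $\rho_n>0$ because $v_n\ne\bar v$, and $\rho_n\to0$ because $\tilde v_n\to\bar v$ in $L^1$. By (4.3) and (2.7), $w_n/\rho_n$ is bounded in $L^q$. It tends to zero in measure, since $\int d|w_n|=O(\rho_n^2)$. Along a subsequence, $\xi_n/\rho_n\to\xi$ and $h_n/\rho_n\rightharpoonup h$ in $L^2$.

We have $\mathcal J(\xi_n,\tilde v_n)-J(\bar v)<\rho_n^2/n$ and $E(\tilde v_n)=E(\bar v+h_n)+E(\bar v+w_n)$. Therefore (3.5) and (4.4) give

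$$\limsup_n\frac{E(\bar v+h_n)+c_*E(\bar v+w_n)}{\rho_n^2}+\frac12\Big(\Omega(\xi,h)-\int H_{vv}h^2\Big)\le0.\tag{4.9}$$

Since $\Delta\ge0$, we have $H_vh_n\ge0$, and $H_{vv}\ge0$ on $Z_0=\{H_v=0\}$. Moreover,

$$\int|H_vh_n|\le E(\bar v+h_n)+C\|h_n\|_2^2=O(\rho_n^2).$$

Thus $H_vh=0$. The sign conditions pass to the weak limit, so $h\in\mathcal C$.

Let $h_n'$ equal $h_n$ where $|h_n|\le\rho_n^{1/2}$, and zero elsewhere. The two functions differ on a set of measure $O(\rho_n)$, so $h_n'/\rho_n\rightharpoonup h$ as well. Also

$$E(\bar v+h_n)\ge\int_{Z_0}\Delta(t,\bar v+h_n')=\frac12\int_{Z_0}H_{vv}(h_n')^2+o(\rho_n^2).$$

By weak lower semicontinuity, (4.9) yields $\Omega(\xi,h)\le0$. Now (SSC) forces $(\xi,h)=0$. But then $E(\tilde v_n)/\rho_n^2\to1$, and (4.9) gives $c_*\le0$. This is a contradiction.

**(b)⇒(H).** Fix a rational $v\in[0,1]$. Let $t\notin\bigcup\partial I_i\cup\Theta$ be a Lebesgue point of $\Delta(\cdot,v)$ and of $g(\cdot,v-\bar v)$. Let $v_\varepsilon$ equal $v$ on $(t,t+\varepsilon)$ and $\bar v$ elsewhere. Since $\|v_\varepsilon-\bar v\|_q^2\le\varepsilon^{2-\alpha}$, (3.3) gives

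$$J(v_\varepsilon)-J(\bar v)=\varepsilon\Delta(t,v)+o(\varepsilon).$$

We claim that $\mathcal D(v_\varepsilon)\ge\varepsilon g(t,v-\bar v(t))+o(\varepsilon)$. If $t\notin\bigcup I_i$, this is clear, because every $\psi_\xi$ is the identity near $t$.

Otherwise $\bar v$ is continuous at $t$. As $\mathcal D(v_\varepsilon)\le\varepsilon$, only $|\xi|^2\le\varepsilon$ matters in (2.6). For such $\xi$, the interval $\psi_\xi^{-1}((t,t+\varepsilon))$ shrinks to $t$ and has length $\varepsilon+o(\varepsilon)$. Integrating $g$ over this interval proves the claim. Thus $\Delta(t,v)\ge\delta g(t,v-\bar v(t))$, and (H) follows by continuity in $v$.

**(b)⇒ $\ell=0$ and (SSC).** By (3.3), $0\le\mathcal J(\xi,\bar v)-J(\bar v)=\ell\cdot\xi+O(|\xi|^2)$ for small $\xi$. Hence $\ell=0$.

Let $\xi\in\mathbb R^N$, and let $h\in\mathcal C$ be bounded with $\bar v+\varepsilon h\in V$ for small $\varepsilon>0$. Such $h$ are dense in $\mathcal C$: multiply a given element by the indicator function of the set where $|h|\le n$ and $\bar v\in\{0,1\}\cup[1/n,1-1/n]$.

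Put $v_\varepsilon=(\bar v+\varepsilon h)\circ\psi_{\varepsilon\xi}^{-1}$. Then $v_\varepsilon\to\bar v$ in $L^1$, and (3.5) with $w_n=0$ gives

$$J(v_\varepsilon)-J(\bar v)=\tfrac12\varepsilon^2\Omega(\xi,h)+o(\varepsilon^2).\tag{4.10}$$

Let $\theta=\sum\xi_i\theta_i$. A change of variables shows that, for $t\notin\Theta$,

$$\frac1\varepsilon\int_0^t(v_\varepsilon-\bar v)\,ds\ \to\ U(t):=\int_0^t(h+\theta'\bar v)\,ds-\theta(t)\bar v(t).$$

By (b) and (2.8), $\Omega(\xi,h)\ge C^{-1}\sup_t|U(t)|^2$. Both sides are continuous in $h\in L^2$, so the inequality extends to all $h\in\mathcal C$.

The function $U$ jumps by $-\xi_i(v^+-v^-)$ at $\tau_i$. Hence $U=0$ implies $\xi=0$, and then $h=0$. This proves (SSC). □

If $\bar v$ has bounded variation near its jumps, the growth can be expressed by a norm.

**Corollary 1** *Assume (A1)–(A4) and (H), and let $\bar v$ have bounded variation on each $I_i$. Then $\ell=0$. Moreover, (SSC) holds if and only if there are $\delta,\varepsilon>0$ with*

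$$F(y,u)-F(\bar y,\bar u)\ge\delta\|u-\bar u\|_1^2\quad\text{for all admissible pairs with }\|y-\bar y\|_\infty<\varepsilon.\tag{4.11}$$

**Proof:** Bounded variation gives $\|\bar v\circ\psi_\xi^{\pm1}-\bar v\|_1\le C|\xi|$. Applying (3.3) twice and using $E\ge0$, we find

$$\ell\cdot\xi+O(|\xi|^2)=J(\bar v\circ\psi_\xi^{-1})-J(\bar v)\ge-C|\xi|^{2-\alpha}.$$

Hence $\ell=0$. Furthermore $\|v-\bar v\|_1\le C(\|v\circ\psi_\xi-\bar v\|_1+|\xi|)$, so $\|v-\bar v\|_1^2\le C\mathcal D(v)$. By Theorem 1 and (2.2), (SSC) implies (4.11).

Conversely, the derivation of (SSC) above used only growth with respect to the left side of (2.8). That quantity is at most $\|v-\bar v\|_1^2$. □

For bang-bang controls, the test becomes finite-dimensional. The function $\xi\mapsto\mathcal J(\xi,\bar v)$ is then the cost as a function of the switching times $\tau_i+\xi_i$. It is $C^2$ by the implicit function theorem, and its Hessian at zero is $\Omega(\cdot,0)$ by (3.5).

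**Corollary 2** *Assume (A1)–(A4), with $b,f$ continuous. Let $\bar v$ be piecewise constant with values in $\{0,1\}$ and jump set $\Theta$. Let $H(t,\bar y(t),\cdot)$ be concave, as it is when $b,f$ are affine in $u$. Suppose that $\sigma(t):=\Delta(t,1-\bar v(t))\ne0$ on $[0,T]\setminus\Theta$, and that $\kappa_0[B][P]\neq0$ at every jump.*

*Then (4.11) holds if and only if $\sigma>0$ on $[0,T]\setminus\Theta$ and the Hessian of the cost with respect to the switching times is positive definite.*

**Proof:** Needle variations show that (4.11) implies $\sigma>0$, so we may assume this. Concavity gives $\Delta(t,v)\ge\sigma(t)|v-\bar v(t)|$ and $|H_v|\ge\sigma$. Hence $\mathcal C=\{0\}$.

By (3.8), $\sigma=-\kappa_0[B][P]\,d/(1-\alpha)+o(d)$ at each jump. Thus $\sigma\ge\delta_0d$ on $[0,T]\setminus\Theta$ for some $\delta_0>0$, and (H) holds. Corollary 1 completes the proof. □

We finally return to the neighbourhoods of [18], in the original variables. With $\mathcal H=f+\bar pb$, the first order system of [18] asks for $\bar p\in C[0,T]$ and nonnegative $\mu_1,\mu_2\in L^\infty$ such that

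$$(FON)\qquad\bar p=K^*(\mathcal H_y-\gamma\mu_2),\quad\mathcal H_u=\mu_1-\mu_2,\quad\mu_1\bar u=\mu_2(\bar a-\bar u)=0.$$

The multiplier $p$ of the state equation in [18] corresponds to $\bar p=-K^*p$.

For $h\in L^2$ let $z=K(b_yz+b_uh)$ and $Q(h)=\int_0^T\mathcal H''[z,h]^2dt$. Let $\mathcal C_0$ consist of all $h\in L^2$ such that

$$h\ge0\text{ where }\bar u=0,\qquad h\le\gamma z\text{ where }\bar u=\bar a,\qquad\mu_1h=\mu_2(h-\gamma z)=0.$$

We consider the conditions

$$Q>0\text{ on }\mathcal C_0\setminus\{0\},\qquad\mathcal H_{uu}+R(\mu_1+\mu_2)\ge\delta'\ \text{ a.e., for some }R,\delta'>0.\tag{4.12}$$

**Theorem 2** *Assume only (A1) and (A2). If (FON) and (4.12) hold, then there are $\delta,\varepsilon>0$ such that (1.3) holds for all admissible pairs with $\|u-\bar u\|_\infty<\varepsilon$. Under (A3), the converse is also true.*

**Proof:** Suppose the first claim is false. Then there are admissible pairs with $\|u_n-\bar u\|_\infty\to0$ and $F(y_n,u_n)-F(\bar y,\bar u)<\rho_n^2/n$, where $\rho_n=\|u_n-\bar u\|_2$.

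Along a subsequence, $h_n=(u_n-\bar u)/\rho_n\rightharpoonup h$ in $L^2$. By Lemma 1, $y_n\to\bar y$ uniformly, and $z_n=(y_n-\bar y)/\rho_n\to z$ in $L^2$. From (FON),

$$F(y_n,u_n)-F(\bar y,\bar u)=\rho_n\int\big(\mu_1h_n+\mu_2(\gamma z_n-h_n)\big)+\frac{\rho_n^2}2\int\mathcal H''[z_n,h_n]^2+o(\rho_n^2).$$

Both terms in the first integral are nonnegative. That integral is therefore $O(\rho_n)$, and $h\in\mathcal C_0$. As $\rho_nh_n$ and $\rho_nz_n$ tend to zero uniformly, we also obtain

$$\limsup_n\int\big(\mathcal H''[z_n,h_n]^2+R\mu_1h_n^2+R\mu_2(\gamma z_n-h_n)^2\big)\le0.$$

The coefficient of $h_n^2$ is at least $\delta'$, and the integrals of all other terms converge. Hence $Q(h)\le0$, so $h=z=0$. Since $\|h_n\|_2=1$, it follows that $\delta'\le0$, a contradiction.

For the converse, take $N=0$. By (2.2), $J(v)-J(\bar v)\ge\delta\|v-\bar v\|_2^2$ in an $L^\infty$-ball around $\bar v$ in $V$, possibly with a smaller $\delta$. Needle variations of small height $x$, together with (3.3), give $\Delta(t,\bar v(t)+x)\ge\delta x^2$ for a.a. $t$ and all small $x$ with $\bar v(t)+x\in[0,1]$.

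Consequently $H_v=\bar a\mathcal H_u$ can be positive only where $\bar v=0$ and negative only where $\bar v=1$. Let $\mu_1,\mu_2$ be the positive and negative parts of $\mathcal H_u$. Then $H_y=\mathcal H_y-\gamma\mu_2$, and (FON) holds. Taylor's formula with a fixed small $|x|$ gives $\bar a^2\mathcal H_{uu}+2\bar a|\mathcal H_u|/|x|\ge\delta$. This is the second part of (4.12).

By (4.10) and density, $\Omega(0,h)\ge2\delta\|h\|_2^2$ on $\mathcal C$. The map $h\mapsto\hat h=\bar ah+\gamma\bar vz$ is a linear bijection of $L^2$. It preserves the linearized state $z$ and carries $\mathcal C$ onto $\mathcal C_0$. On $\mathcal C$, the chain rule gives $\Omega(0,h)=Q(\hat h)+2\int\gamma\mathcal H_uhz=Q(\hat h)$. This proves the first part of (4.12). □

**Remark 1** *Theorem 2 contains [18, Theorem 1].* That theorem uses strongly active sets $A_1,A_2$, on which $\mu_1$ and $\mu_2$, respectively, are bounded away from zero. Its proof presupposes that they are disjoint, which is automatic under (A3). It assumes $Q(h)\ge\delta\|h\|_2^2$ whenever $h=0$ on $A_1$ and $h=\gamma z$ on $A_2$. This subspace contains $\mathcal C_0$.

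Now let $W$ be a measurable set disjoint from $A_1\cup A_2$, and choose $h_n^0\rightharpoonup0$ with $|h_n^0|=1_W$. By Lemma 1 we can solve $h_n=h_n^0+1_{A_2}\gamma z_n$, where $z_n$ is the linearized state of $h_n$, and $z_n\to0$ in $L^2$. In the limit, coercivity gives $\int_W\mathcal H_{uu}\ge\delta|W|$. Hence $\mathcal H_{uu}\ge\delta$ outside $A_1\cup A_2$, and (4.12) holds.

# 5 Application to the 1-dimensional heat equation

Consider the equation

$$\vartheta_t=\vartheta_{xx}\ \text{ in }(0,T)\times(0,1),\qquad\vartheta(0,\cdot)=\vartheta^0\in C[0,1],$$

$$\vartheta_x(t,0)=0,\qquad\vartheta_x(t,1)=b(t,\vartheta(t,1),u(t)),$$

with the cost $F$ and the constraint (1.2) applied to $y=\vartheta(\cdot,1)$. As in [18, Section 5], the Green's function turns this into (P) with $k(t,s)=\mathcal G(t-s)$, where

$$\mathcal G(t)=1+2\sum_{n\ge1}e^{-n^2\pi^2t}=\frac1{\sqrt{\pi t}}\sum_{n\in\mathbb Z}e^{-n^2/t}.$$

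The second expression follows from Poisson summation. It shows that $k$ has the form required in (A4), with $\alpha=1/2$ and $\kappa_0=\pi^{-1/2}$. The function $y_0$ is continuous on $[0,T]$ and smooth for $t>0$. So Theorems 1 and 2 apply under the remaining assumptions on $b,f,c,\gamma$ and $\bar u$. No monotonicity of $b$ is needed.

When $\Delta\ge0$, we have $H_y=\mathcal H_y-\gamma\mu_2$ along the reference pair, where $\mu_2$ is the negative part of $\mathcal H_u$. In the original variables, (3.9) therefore reads

$$[b]\,\big([\mathcal H_y]-\gamma(\tau)[\mu_2]\big)<0,$$

with brackets denoting jumps at $\tau$. Suppose that $b_{uy}=f_{uy}=0$, $b_u>0$ and $\gamma(\tau)>0$. Then this inequality holds at every jump onto or off the upper bound at which the one-sided limit of $\mu_2$ is positive.

We close with an example that compares Theorem 1 with [18]. Let $\vartheta^0=0$, $b=u$, $c=1$, $\gamma=0$ and $Y(t)=\int_0^t\mathcal G$. Fix $\tau\in(0,T)$, $\nu\ge0$ and $\omega\ge-1$, and take

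$$f(t,y,u)=\big(Y(T-t)-\omega(t-\tau)-y\big)u+\nu u(1-u),\qquad\bar u=1_{(\tau,T)}.$$

Then $\bar y=K\bar u$ and $\bar p=-K^*\bar u$. A direct calculation gives $[B]=1$, $[P]=-1$ and

$$\sigma(t)=Y(|t-\tau|)+\omega|t-\tau|,\qquad\mu_1+\mu_2=\sigma+\nu,\qquad\mathcal J(\xi,\bar u)=J(\bar u)+\tfrac12\omega\xi^2.$$

Since $\mathcal G>1$, we have $\sigma>0$ for $t\ne\tau$. By Corollary 2, (4.11) holds exactly when $\omega>0$. Two cases are of interest.

- Let $\nu>0$ and $-1\le\omega<0$. The constraints are strongly active everywhere, so [18, Theorem 1] certifies $\bar u$ as a strict $L^\infty$-local minimum. Yet every shift of the switching time lowers the cost.
- Let $\nu=0$ and $\omega>0$. The hypothesis of [18] fails, because $\mathcal H_{uu}=0$ and the multipliers tend to zero at $\tau$. The second derivative $Q(h)=-2\int hKh$ is negative for every nonzero $h$ of one sign, and it is unbounded on the unit ball of $L^1$. Nevertheless, $\bar u$ is a strict strong local minimum and satisfies (4.2) and (4.11).
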